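\documentclass[10pt]{article}
\usepackage[textwidth=5.5in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Exemplars and Polynomial-Time Learning\\ over the $p$-adics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martins (2025) showed that, for data in general position, some optimal $p$-adic linear regressor in the sup-norm passes through $d+1$ training points. The resulting algorithm is exponential in the dimension $d$, as is his algorithm for classification.

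Does this exemplar property extend beyond linear regression, and can it be made efficient? We answer both questions positively, for rational regression and for binary and multi-class classification, with no general-position assumption. With $D$ homogeneous parameters, a canonical solution is determined by $D-1$ training points and can be computed in deterministic polynomial time. From it we obtain a committee of $\lceil\log_p n\rceil$ rational regressors whose sup-norm error on $n$ points is at most that of the best single one. Classifiers of the same width fit any separable dataset, and a single model suffices when $n\le p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this width is optimal to leading order for every $p\ge5$, and within a factor of two for $p=2,3$. We also learn multi-class $p$-adic classifiers in polynomial time with optimal sample complexity.
\end{abstract}

\section{Introduction}

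Over the field $\Q_p$ of $p$-adic numbers, best fits tend to interpolate. \citet[Proposition~7]{martins} proves that linear regression with $d$ features and the sup-norm loss has an optimal solution through $d+1$ of the $n$ training points, assuming that all maximal square submatrices of the design matrix, with and without its constant column, are invertible. He derives an $\mathcal O(n^{d+1})$ algorithm, and trains classifiers by a beam search that is also exponential in $d$. His first two open problems concern multi-class classifiers and better algorithms.

Several lines of work bear on these problems. For the sum of absolute residuals, \citet{bmp} prove an interpolation theorem, while \citet{baker} and \citet{mihara} prove NP-hardness. \citet{salazar} train regressors and multi-class classifiers by gradient descent on products of Berkovich trees, and \citet{lezeau} optimize over spaces of polydiscs. To our knowledge these methods have no worst-case polynomial-time guarantee. Linear constraints $|a\theta|_p\le r$ with a \emph{constant} right-hand side are well understood: they are solvable in polynomial time \citep{bf,cnv} and define convex sets, which obey a Helly theorem \citep{cm}. Classification and rational regression lead instead to non-convex constraints $|a\theta|_p\le|b\theta|_p$, whose satisfiability over $\Q_p$ is NP-complete \citep{ghw,bf}.

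We show that the non-convex constraints become tractable when the parameter vector $\theta$ is replaced by a \textbf{lattice} of parameter vectors, which can afterwards be thinned to a few of its elements (\S\ref{sec:ineq}). This has three consequences.
\begin{itemize}
\item Binary and $K$-class classifiers can be trained in polynomial time, and are learnable from $\mathcal O((Kd+\log(1/\delta))/\varepsilon)$ examples, whatever the prime and the precision of the data (\S\ref{sec:class}).
\item The exemplar theorem of Martins extends from linear to rational regression, loses its invertibility assumptions, and becomes a polynomial-time algorithm. This is our main result (Theorem~\ref{thm:main}, \S\ref{sec:reg}).
\item To fit the data, $\lceil\log_p n\rceil$ parameter vectors suffice. For each $p\ge5$, no efficient algorithm achieves $(1-\varepsilon)\log_p n$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when one vector is known to be enough (\S\ref{sec:hard}).
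\end{itemize}

\paragraph{Notation.} We write $\|M\|$ for the largest $p$-adic absolute value of an entry of a matrix or vector $M$. A \emph{form} is a row vector, and $e_k$ is the $k$th coordinate vector. For $x\in\Q_p^d$ we put $\tilde x=(x^\top,1)$. We let
\[ f(n):=\max\{1,\lceil\log_p n\rceil\}. \]
Structural statements hold for all data in $\Q_p$. Running times refer to rational data, with numerators, denominators and $p$ written in binary.

\section{Background}

\subsection{Lattices}

A \textbf{lattice} is a set $\Lambda=M\Z_p^D$ with $M\in\Q_p^{D\times D}$ invertible. Equivalently, it is a finitely generated $\Z_p$-module spanning $\Q_p^D$. For a form $\ell$, let
$\|\ell\|_\Lambda:=\max_{\theta\in\Lambda}|\ell\theta|_p=\|\ell M\|$.
This is monotone in $\Lambda$, and the strong triangle inequality gives
\begin{equation}\label{eq:sum}
\|\ell\|_{\Lambda+\Gamma}=\max\{\|\ell\|_\Lambda,\|\ell\|_\Gamma\},\qquad
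\|\ell\|_{c\Lambda}=|c|_p\|\ell\|_\Lambda .
\end{equation}
A lattice contained in $\Z_p^D$ has finite index $1/|\det M|_p$.

\subsection{Pivoting}

The next fact is a standard consequence of elimination with $p$-adic pivoting \citep[see, e.g.,][]{kv}. Appendix~\ref{app:pivot} recalls the proof.

\begin{lemma}\label{lem:pivot}
Let $X\in\Q_p^{n\times D}$ have rank $\rho$. With $\mathcal O(nD^2)$ field operations and comparisons, and in polynomial time for rational $X$, one can find a set $I$ of $\rho$ rows such that $X=CX_I$ for a matrix $C$ with entries in $\Z_p$.
\end{lemma}

\section{$p$-adic Inequalities}\label{sec:ineq}

All our learning problems are instances of the following one.

\begin{definition}
A \textbf{constraint} is a pair $(a,b)$ of forms on $\Q_p^D$ with $b\ne0$. A \textbf{model of width $f$} is a matrix $\Theta\in\Q_p^{D\times f}$. It satisfies $(a,b)$ if
\[ b\Theta\neq0\quad\text{and}\quad\|a\Theta\|\le\|b\Theta\|. \]
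An \textbf{example} is a nonempty finite set of constraints, and a dataset $S$ is a finite list of examples. A model \textbf{fits} an example or a dataset if it satisfies all its constraints. We call $S$ \textbf{feasible} if some model, of any width, fits it.
\end{definition}

Width one gives ordinary parameter vectors. Whether $\Theta$ fits depends only on the $\Z_p$-module generated by its columns, so we may also speak of fitting lattices. By \eqref{eq:sum}, \textbf{sums and nonzero multiples of fitting lattices fit}. This closure property takes the place of convexity.

\begin{example}
For $p=2$, require $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$ to have the same nonzero absolute value. No vector does this, because a sum of two $2$-adic units is not a unit. The identity matrix, of width two, fits.
\end{example}

\subsection{Exemplars}

The following result is proved in Appendix~\ref{app:exemplar}.

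\begin{proposition}[Exemplars]\label{prop:exemplar}
Let $S$ be a dataset on $\Q_p^D$.
\begin{enumerate}
\item If $S$ is feasible, there is a fitting lattice $\Lambda(S)\subseteq\Z_p^D$ that contains every other fitting lattice in $\Z_p^D$. We call it the \textbf{canonical lattice}.
\item In that case, some $I\subseteq S$ with $|I|\le D-1$ has $\Lambda(I)=\Lambda(S)$.
\item If $S$ is infeasible, then so is some $I\subseteq S$ with $|I|\le D$.
\end{enumerate}
\end{proposition}

Both bounds are attained. Each of the $D-1$ constraints $(p^{-1}e_k,e_D)$, $k<D$, is needed to produce the lattice $(p\Z_p)^{D-1}\times\Z_p$. The $D$ constraints $(p^{-1}e_k,e_{k+1})$, with indices modulo $D$, are minimally infeasible. Item~3 is a relative of the tropical Helly theorem \citep[see][]{gm}.

Item~2 is a stable form of sample compression. The argument of \citet{bhmz}, repeated in Appendix~\ref{app:gen}, turns it into a generalization bound.

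\begin{proposition}[Generalization]\label{prop:gen}
Let $S$ consist of $n$ independent examples from a distribution whose finite samples are almost surely feasible. Let $\mathrm{err}$ be the probability that $\Lambda(S)$ does not fit a fresh example. Then $\mathbb E[\mathrm{err}]\le(D-1)/(n+1)$. Moreover, $\mathrm{err}\le\varepsilon$ with probability at least $1-\delta$ once
$n\ge2D+\frac2\varepsilon\left(D\ln4+\ln\frac1\delta\right)$.
\end{proposition}

\subsection{Computing the canonical lattice}

Algorithm~\ref{alg:cut} starts from $\Z_p^D$. Whenever the current lattice $\Lambda$ violates a constraint $(a,b)$, it passes to the sublattice
\begin{equation}\label{eq:cut}
\{\theta\in\Lambda:\ |a\theta|_p<\|a\|_\Lambda\},
\end{equation}
which has index $p$. Its analysis is a volume argument, as for the ellipsoid method \citep{schrijver} and for the closure algorithm on integer lattices \citep{hsw}. Descending to a greatest solution is also the principle of value iteration for tropical inequalities \citep{agg}.

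\begin{algorithm}[t]
\caption{Computing the canonical lattice.}\label{alg:cut}
\begin{algorithmic}[1]
\State $M:=I_D$, with columns $M_1,\dots,M_D$
\While{some constraint $(a,b)$ has $\|aM\|>\|bM\|$}
\State scale $aM$ to norm $1$ and reduce it modulo $p$, obtaining $g\in\F_p^D$
\State choose $j$ with $g_j\ne0$
\State for $k\ne j$: $M_k:=M_k-c_kM_j$, where $c_k\in\{0,\dots,p-1\}$ represents $g_k/g_j$
\State $M_j:=pM_j$
\EndWhile
\State \Return $M$
\end{algorithmic}
\end{algorithm}

The \textbf{depth} of a fitting model $\Theta$ is the least integer $L\ge0$ such that $\|b\Theta\|\ge p^{-L}\|a\|\|\Theta\|$ for all constraints. Thus $p^{-L}$ plays the role of a margin. For rational data, we multiply $a$ and $b$ in each constraint by a common integer so that all entries are integers in $[-H,H]$, and we put
\[ \Delta:=\lfloor D\log_p(DH)\rfloor . \]
We also consider the optimization problem
\begin{equation}\label{eq:R}
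R^\star:=\inf_\Theta R(\Theta),\qquad R(\Theta):=\max_{(a,b)}\frac{\|a\Theta\|}{\|b\Theta\|},
\end{equation}
over models of any width for which no denominator vanishes.

\begin{proposition}[Running time]\label{prop:alg}
If a model of depth $L$ fits $S$, then Algorithm~\ref{alg:cut} returns a basis of $\Lambda(S)$ after at most $(D-1)L$ updates, in whatever order violated constraints are chosen. For rational data:
\begin{enumerate}
\item A feasible dataset has a fitting model of depth at most $D(\Delta+1)$.
\item Either $R^\star=0$, or $R^\star$ is attained and is a power of $p$ in $[p^{-\Delta},p^{\Delta}]$.
\item Feasibility, $\Lambda(S)$, the sets $I$ of Proposition~\ref{prop:exemplar}, and $R^\star$ are computable in deterministic polynomial time.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:alg}. Item~1 is a counterpart, for lattices, of the small-solution theorem of \citet{bf}.

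\subsection{Reducing the width}

A lattice basis has width $D$. Multiplying it on the right by an integer matrix cannot increase any numerator in \eqref{eq:R}, so it is enough to preserve the denominators. Modulo $p$ this is the critical problem of \citet{cr}, which we treat greedily in Appendix~\ref{app:width}.

\begin{proposition}[Width reduction]\label{prop:width}
Let $M$ be a matrix and $b_1,\dots,b_n$ forms with all $b_iM\ne0$. There is an integer matrix $C$ with $f(n)$ columns such that $\|b_iMC\|=\|b_iM\|$ for all $i$. For rational data it is computable in deterministic polynomial time.
\end{proposition}

\section{$p$-adic Classification}\label{sec:class}

\paragraph{Binary classifiers.}
A binary classifier of width $f$ has weights $W\in\Q_p^{(d+1)\times f}$ and predicts $+1$ iff $\|\tilde xW\|\le1$. For $f=1$ this is the rule of \citet{martins}, and in general it is a conjunction of $f$ such rules. To make it homogeneous, append a row $t\ne0$ to $W$ and compare $\|\tilde xW\|$ with $\|t\|$, so that $D=d+2$. A positive point gives the constraint $((\tilde x,0),e_D)$. A negative point gives $(p^{-1}e_D,(\tilde x,0))$, together with $(0,e_D)$ to ensure $t\neq 0$. Rescaling to $\|t\|=1$ recovers the original rule.

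\begin{example}[XOR]
Take $p=2$, parameters $(w_1,w_2,\beta,t)$, positive points $(1,0),(0,1)$, and negative points $(0,0),(1,1)$. The point $(0,0)$ triggers an update that makes $t$ even. The positive points then make $w_1+\beta$ and $w_2+\beta$ even, and the algorithm stops with $D-1=3$ exemplars. The lattice contains $(1,1,-1,2)$, which is the XOR classifier written down by Martins.
\end{example}

\paragraph{Multi-class classifiers.}
A $K$-class classifier of width $f$ has weights $W_1,\dots,W_K\in\Q_p^{(d+1)\times f}$ and predicts $\arg\min_k\|\tilde xW_k\|$. We count a tie for the minimum as an error. Width one is the rule proposed by \citet[\S6.1]{martins}. Stack the $W_k$, so that $D=K(d+1)$. A point $(x,y)$ is classified correctly exactly when the $K-1$ constraints
\begin{equation}\label{eq:multi}
\|p^{-1}\tilde xW_y\|\le\|\tilde xW_k\|\ne0\qquad(k\ne y)
\end{equation}
hold. They form a single example.

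\begin{proposition}[Learning classifiers]\label{prop:class}
The following hold for both the binary and the $K$-class rule.
\begin{enumerate}
\item If some classifier makes no mistake on $n$ given points, then one of width $f(n)$ with no mistake can be found in deterministic polynomial time. For $n\le p$ it has width one.
\item If some classifier makes at most $z$ mistakes, then one of width $f(n)$ with at most $z$ mistakes can be found in time $D^z$ times a polynomial.
\item If some classifier is almost surely correct, then the canonical lattice of $\mathcal O((Kd+\log(1/\delta))/\varepsilon)$ independent examples has error at most $\varepsilon$ with probability at least $1-\delta$. Here $K=2$ for the binary rule.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:class}, where we also check that the sample bound for the $K$-class rule is optimal up to a constant. The positive region of a binary classifier is convex, so item~3 for that rule could also be obtained from a closure algorithm \citep{hsw,cm}. The regions of the $K$-class rule need not be convex, even for $K=2$.

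\begin{remark}[Ties]
To break ties in favour of the smallest index, omit the factor $p^{-1}$ in \eqref{eq:multi} when $k>y$. Finite samples remain feasible: adding one sufficiently small nonzero constant to all biases removes zero scores and preserves all comparisons between their norms.
\end{remark}

\section{$p$-adic Regression}\label{sec:reg}

We are given points $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\Q_p$. The \emph{error} of a predictor $\hat y$ is $\max_i|\hat y(x_i)-y_i|_p$.

\subsection{Linear regression}

The linear case is convex and needs only pivoting. Let $X$ have rows $\tilde x_i$, and write $X=CX_I$ as in Lemma~\ref{lem:pivot}. The rows of $X_I$ are independent, so $X_Iw^\star=y_I$ has a solution. For any $w$, with residual $\eta=Xw-y$, we have
\[ Xw^\star-y=Cy_I-y=\eta-C\eta_I, \]
and therefore $\|Xw^\star-y\|\le\|\eta\|$. So $w^\star$ is optimal. This replaces the $\mathcal O(n^{d+1})$ enumeration by $\mathcal O(nd^2)$ operations, for every design matrix, and the exemplars can be chosen before the targets are seen.

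\subsection{Rational regression}

Fix feature maps $\phi(x)\in\Q_p^{d_1}$ and $\psi(x)\in\Q_p^{d_2}\setminus\{0\}$, written as rows, whose values at the training points are part of the input. Let $D=d_1+d_2$. A \textbf{rational regressor} is
\[ \hat y(x)=\frac{\phi(x)w}{\psi(x)u}. \]
Monomial features give multivariate rational functions. Let $\OPT$ be the infimum of the error over rational regressors whose denominator vanishes at no training point. We say that $(w,u)$ \emph{passes through} point $i$ if $\phi(x_i)w=y_i\psi(x_i)u$, allowing both sides to be zero.

A model $\Theta$ with columns $(w_j,u_j)$ is a \textbf{committee}. At $x$ it uses the first member whose denominator $|\psi(x)u_j|_p$ is largest. If all denominators vanish, which cannot happen for a lattice basis, it predicts $0$. Put
\[ a_i=(\phi(x_i),-y_i\psi(x_i)),\qquad b_i=(0,\psi(x_i)), \]
and define $R$ and $R^\star$ by \eqref{eq:R}. If member $\theta$ is used at $x_i$, then
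\begin{equation}\label{eq:committee}
|\hat y(x_i)-y_i|_p=\frac{|a_i\theta|_p}{|b_i\theta|_p}\le\frac{\|a_i\Theta\|}{\|b_i\Theta\|}.
\end{equation}
So the error is at most $R(\Theta)$, with equality at width one. In particular $R^\star\le\OPT$.

\begin{theorem}[Rational regression]\label{thm:main}
Take any $n$ training points. Let $r=R^\star\le\OPT$ if $R^\star>0$, and otherwise let $r>0$ be any prescribed power of $p$. Let $\rho\le D$ be the rank of $a_1,\dots,a_n$.
\begin{enumerate}
\item There are $\rho$ training points and a committee $\Theta$ of width $D$ with $R(\Theta)\le r$, such that every member passes through all but at most one of these points.
\item Some set of at most $D$ training points has the same $R^\star$ as the whole dataset.
\item There is a committee of width $f(n)$ with $R(\Theta)\le r$. For $n\le p$ it is a single rational regressor, and $R^\star=\OPT$.
\item There is a single quotient of two homogeneous polynomials of degree $f(n)$ in the features whose error is at most $r$.
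\end{enumerate}
For rational data, $R^\star$ and all these objects are computable in deterministic polynomial time, counting a prescribed $r$ as part of the input.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To recover the theorem of Martins, take $\phi(x)=\tilde x$ and $\psi(x)=1$. A committee then uses the same member at every input. If there is no exact fit, then $\rho=\operatorname{rank}X+1$, so this member is an optimal linear regressor through $\operatorname{rank}X$ training points. Under his assumptions that number is $d+1$.

By item~4, \textbf{one can efficiently find a rational function of degree at most $kf(n)$ that does as well as the best one of degree $k$} (to any prescribed accuracy when $R^\star=0$). There is also a statistical guarantee. Suppose that some rational regressor is almost surely within $p^{-s}$ of the target. By Proposition~\ref{prop:gen} and \eqref{eq:committee}, the canonical lattice for the constraints $(a_i,p^sb_i)$ misses a fresh target by more than $p^{-s}$ with probability at most $(D-1)/(n+1)$.

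\section{Limits on Width}\label{sec:hard}

Could a better algorithm use fewer columns, given the promise that one column is enough? Let $q$ be the least power of $p$ that is at least $4$. Thus $q=p$ for $p\ge5$, and $q=p^2$ for $p=2,3$.

\begin{proposition}[Optimality of the width]\label{prop:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $0<\varepsilon<1$. Consider binary classification datasets of $n$ points that are separable at width one. No randomized polynomial-time algorithm does either of the following with probability at least $2/3$.
\begin{enumerate}
\item For a fixed prime $p$, find a separating classifier of width at most $\max\{1,(1-\varepsilon)\log_q n\}$.
\item For a fixed $f\ge1$, with $p$ part of the input and $n\le p^{f+\varepsilon}$, find a separating classifier of width at most $f$.
\end{enumerate}
The same holds for finding a committee with $R(\Theta)\le1$ in rational regression problems with $\OPT\le1$.
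\end{proposition}

Width $f$ is attainable in polynomial time for $n\le p^f$, so the exponent in item~2 is sharp. In particular, finding an ordinary $p$-adic classifier is easy for $n\le p$ and hard for $n\le p^{1+\varepsilon}$.

The proof, in Appendix~\ref{app:hard}, reduces from label cover. As in \citet{hastad}, labels are decoded from characters of small support. Our tests are chosen so that the characters which carry no information about labels contribute nonnegative terms, and they are sampled so that $n$ only slightly exceeds $q^f$.

\section{Open Problems}

\paragraph{Small primes.} For $p=2,3$, the upper and lower bounds on width proved here differ by a factor of two. What is the best constant for rational regression?

\paragraph{Precision.} The number of exemplars does not depend on the number of digits in the data, but our bound on the number of updates does. Is there an algorithm using a number of field operations polynomial in $D$ and the number of constraints alone?

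\paragraph{Noise.} Proposition~\ref{prop:class} is exponential in the number of mistakes. It would be useful to identify input distributions under which a constant rate of label noise can be tolerated efficiently.

\section{Conclusions}

The exemplar property of $p$-adic linear regression is a special case of a property of arbitrary comparisons between linear forms. Lattices satisfying such comparisons are closed under sums. This yields a canonical solution, $D-1$ examples that determine it, and a polynomial-time algorithm, for rational regression and multi-class classification alike. The cost is a logarithmic number of parameter vectors in place of one, and for models of this form that cost is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}

While some unprocessed column is nonzero, choose an entry of largest absolute value in it, say in row $i$, and divide the column by that entry. Subtract multiples of this column from all the others to clear the rest of row $i$. Mark the column as processed and add $i$ to $I$.

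The pivot column has entries in $\Z_p$ and vanishes in the earlier pivot rows. The multiplier used on a previously processed column is one of that column's entries. By induction, the processed columns therefore form a matrix $C$ over $\Z_p$ whose rows in $I$ are the identity. At the end all other columns vanish, so $|I|=\rho$. If $P$ is the invertible matrix of column operations, then $XP=CX_IP$, and so $X=CX_I$. There are at most $D$ rounds of $\mathcal O(nD)$ operations. Bit lengths stay polynomial in Gaussian elimination \citep[\S3.3]{schrijver}.

\subsection{Proof of Proposition~\ref{prop:exemplar}}\label{app:exemplar}

\paragraph{Existence.} For the empty dataset take $\Z_p^D$. Otherwise let $\Theta$ be a fitting model of width $f$ and depth $L$, scaled so that $\|\Theta\|=1$. The lattice $\Gamma=\Theta\Z_p^f+p^L\Z_p^D$ fits, because
\[ \|a\|_\Gamma=\max\{\|a\Theta\|,p^{-L}\|a\|\}\le\|b\Theta\|\le\|b\|_\Gamma . \]
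It contains $p^L\Z_p^D$ and a vector of norm one, so
\begin{equation}\label{eq:index}
[\Z_p^D:\Gamma]\le p^{(D-1)L}.
\end{equation}
Since sums of fitting lattices fit, a fitting sublattice of $\Z_p^D$ of least index contains all the others. This is $\Lambda(S)$. Note that removing examples can only enlarge it.

\paragraph{Feasible datasets.} Write $\Lambda=\Lambda(S)$, and let $I\subseteq S$ be minimal with $\Lambda(I)=\Lambda$. Put $\Omega=\Z_p^D\cap p^{-1}\Lambda$. The lattice $p^{-1}\Lambda$ fits and is larger than $\Lambda$, so it is not contained in $\Z_p^D$. Hence $\Omega/\Lambda$ is a proper subspace of $p^{-1}\Lambda/\Lambda\cong\F_p^D$.

For $i\in I$, the lattice $\Lambda_i=\Lambda(I\setminus\{i\})$ strictly contains $\Lambda$. Let $k_i\ge0$ be the largest integer with $p^{k_i}\Lambda_i\not\subseteq\Lambda$, and put $\Gamma_i=\Lambda+p^{k_i}\Lambda_i$. Then $\Lambda\subsetneq\Gamma_i\subseteq\Omega$, and $\Gamma_i$ fits $I\setminus\{i\}$.

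For $J\subseteq I$ let $\Gamma_J=\Lambda+\sum_{i\in J}\Gamma_i$. This lattice fits $I\setminus J$. If $J$ is nonempty, then $\Lambda\subsetneq\Gamma_J\subseteq\Z_p^D$, so $\Gamma_J$ fails some $j\in I$, and necessarily $j\in J$. As $\Gamma_{J\setminus\{j\}}$ fits $j$, it is strictly smaller than $\Gamma_J$. Starting from $J=I$, we obtain $|I|$ successive strict inclusions between subspaces of $\Omega/\Lambda$. Thus $|I|\le D-1$.

\paragraph{Infeasible datasets.} Identify a model $\Theta$ with the polynomial vector
\[ \theta=\Theta\,(1,T,T^2,\dots)^\top\in\Q_p[T]^D . \]
Then $\|\ell\Theta\|$ is the Gauss norm of $\ell\theta$, the largest absolute value of a coefficient. This norm is multiplicative by Gauss's lemma. So multiplying $\theta$ by a nonzero polynomial does not change the examples it fits.

Suppose that $I$ is minimally infeasible and $|I|>D$. For each $i\in I$ take $\theta_i\neq0$ fitting $I\setminus\{i\}$. These vectors are dependent over $\Q_p(T)$. Hence $\sum_{i\in J}c_i\theta_i=0$ for nonzero polynomials $c_i$ and a set $J\subseteq I$ with $|J|\ge2$. Let $\Theta$ be the concatenation of the models $c_i\theta_i$, $i\in J$. For every form $\ell$ and every $j\in I$, the dependence and the strong triangle inequality give
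\[ \|\ell\Theta\|=\max_{i\in J}\|\ell c_i\theta_i\|=\max_{i\in J\setminus\{j\}}\|\ell c_i\theta_i\| . \]
The last maximum is over a nonempty family of models that fit $j$. Therefore $\Theta$ fits every $j\in I$, a contradiction.

\subsection{Proof of Proposition~\ref{prop:gen}}\label{app:gen}

If $I$ is a set of exemplars for $S$, then $\Lambda(S')=\Lambda(S)$ whenever $I\subseteq S'\subseteq S$. In a sample of size $n+1$, every example outside $I$ is therefore fitted by the canonical lattice of the other $n$. Exchangeability gives the bound in expectation.

For the second claim, split the $n$ positions into $2D$ fixed blocks of size at least $\lfloor n/(2D)\rfloor$. Some $D$ blocks contain $I$. Their canonical lattice is $\Lambda(S)$ and fits the other blocks, which hold at least $n/2-D$ examples. For a fixed choice of $D$ blocks, their canonical lattice is independent of the other examples. So the probability that it has error above $\varepsilon$ and yet fits them all is at most $e^{-\varepsilon(n/2-D)}$. A union bound over at most $4^D$ choices completes the proof.

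\subsection{Proof of Proposition~\ref{prop:alg}}\label{app:alg}

\paragraph{Updates.} After an update, the columns of $M$ lie in \eqref{eq:cut} and generate a sublattice of $\Lambda$ of index $p$. So they generate \eqref{eq:cut}. If a lattice $\Gamma\subseteq\Lambda$ fits $S$, then
\[ \|a\|_\Gamma\le\|b\|_\Gamma\le\|b\|_\Lambda<\|a\|_\Lambda, \]
and $\Gamma$ survives the update. Hence the current lattice always contains $\Lambda(S)$. Its index after $t$ updates is $p^t$, so $t\le(D-1)L$ by \eqref{eq:index}. On termination it fits, and therefore equals $\Lambda(S)$.

\paragraph{Levels.} Let $\mathcal F$ consist of the nonzero forms in the constraints and the coordinate forms. A nonzero determinant of $D$ forms in $\mathcal F$ is an integer of magnitude at most $(DH)^D$, so its $p$-adic valuation lies in $[0,\Delta]$.

Given an invertible model $\Theta$, put $\nu(\ell)=-\log_p\|\ell\Theta\|$. Choose $\ell_1,\dots,\ell_D$ successively, with $\ell_k$ maximizing $\nu$ among the forms of $\mathcal F$ outside the span of $\ell_1,\dots,\ell_{k-1}$. The integers $t_k=\nu(\ell_k)$ are nonincreasing. Each $\ell\in\mathcal F$ is uniquely $\sum_{j\le k}c_j\ell_j$ with $c_k\ne0$, and we call $k$ its \emph{level}. By Cramer's rule, each $c_j$ has valuation at least $-\Delta$. Also, $\ell$ was a candidate at step $k$. Thus
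\begin{equation}\label{eq:level}
t_k-\Delta\le\nu(\ell)\le t_k\qquad\text{for $\ell\in\mathcal F$ of level $k$.}
\end{equation}

\paragraph{Item 1.} Let $\Theta$ be a basis of a fitting lattice, and suppose $t_k-t_{k+1}\ge\Delta+2$ for some $k$. Define an invertible $\Theta'$ by $\ell_j\Theta'=p^{-1}\ell_j\Theta$ for $j\le k$ and $\ell_j\Theta'=\ell_j\Theta$ for $j>k$.

For a form of level at most $k$, the value of $\nu$ drops by one and remains at least $t_k-\Delta-1>t_{k+1}$. For a form $\ell$ of higher level, the difference
\[ \ell\Theta'-\ell\Theta=(p^{-1}-1)\sum_{j\le k}c_j\ell_j\Theta \]
has valuation at least $t_k-\Delta-1>t_{k+1}\ge\nu(\ell)$, so $\nu(\ell)$ is unchanged. All comparisons between values of $\nu$ on $\mathcal F$ are therefore preserved. So $\Theta'$ fits, the same $\ell_j$ can be used for it, and one gap has decreased by one while the others are unchanged.

Repeat until all gaps are at most $\Delta+1$. By \eqref{eq:level}, $\nu(\mathcal F)$ then lies in an interval of length less than $D(\Delta+1)$. Since $\mathcal F$ contains the coordinate forms, $\|b\Theta\|\ge p^{-D(\Delta+1)}\|\Theta\|$ for every constraint. As $\|a\|\le1$, the depth is at most $D(\Delta+1)$.

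\paragraph{Item 2.} The identity matrix has $R\le p^\Delta$, and all values of $R$ are zero or powers of $p$. Suppose some model has $R\le p^{-\Delta-1}$. By Proposition~\ref{prop:exemplar}, applied to the constraints $(a,p^{\Delta+1}b)$, so does an invertible model $\Theta$. Define levels for this $\Theta$ and the original $\mathcal F$. For a constraint with $a\ne0$, let $k$ and $m$ be the levels of $a$ and $b$. Then $t_k\ge\nu(a)>\nu(b)+\Delta\ge t_m$, so $k<m$.

Define a vector $\theta(\tau)$ by $\ell_j\theta(\tau)=\tau^{D-j}$. A form of level $k$ takes the value $\tau^{D-k}(c_k+\mathcal O(\tau))$ on it, with $c_k\neq0$. As $\tau\to0$ in $\Q_p\setminus\{0\}$, the denominators are eventually nonzero and $R(\theta(\tau))\to0$. Hence $R^\star=0$.

\paragraph{Item 3.} Run the algorithm, and report infeasibility if it exceeds $D^2(\Delta+1)$ updates. Item~1 and the bound on updates justify this. Each update multiplies the largest ordinary magnitude of an entry of the integer matrix $M$ by at most $p$, so all numbers have polynomial length.

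Minimal sets $I$ are found by one pass of deletions, keeping a deletion if it preserves infeasibility or, in the feasible case, the index of the canonical lattice. The bounds in Appendix~\ref{app:exemplar} hold for every minimal set. Finally, test the constraints $(a,p^sb)$ for $-\Delta\le s\le\Delta+1$. If $s=\Delta+1$ is feasible, then $R^\star=0$. Otherwise $R^\star=p^{-s}$ for the largest feasible $s$.

\subsection{Proof of Proposition~\ref{prop:width}}\label{app:width}

Scale each $b_iM$ to norm one and reduce it modulo $p$ to a nonzero row $g_i$. An integer column $c$ satisfies $|b_iMc|_p=\|b_iM\|$ iff $g_ic\ne0$ in $\F_p$. We claim that, for any $m\ge1$ nonzero rows, we can find a column annihilated by fewer than $m/p$ of them.

Group the rows by the position of their last nonzero entry, and let $k_0$ be the first position that occurs. Set $c_{k_0}=1$ and all earlier entries to zero. No row in group $k_0$ annihilates $c$. For $k>k_0$ in increasing order, each row of group $k$ annihilates $c$ for exactly one value of $c_k$. Choose a value that is bad for the fewest rows, hence for at most a fraction $1/p$ of the group. It suffices to inspect $\min\{p,m+1\}$ values. This proves the claim.

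Append $c$ to $C$, and repeat with the rows that annihilate it. If any row survived $f(n)$ rounds, the number of survivors would be less than $n/p^{f(n)}\le1$, which is impossible. If we finish early, we pad $C$ with zero columns.

\subsection{Proof of Proposition~\ref{prop:class}}\label{app:class}

For item~1, compute a basis of the canonical lattice. In the binary case rescale it to $\|t\|=1$. The basis is invertible and $\tilde x_i\neq0$, so $\tilde x_iW\ne0$ for each block $W$ of weights. Apply Proposition~\ref{prop:width} to each block separately, with the $n$ forms $\tilde x_i$. This preserves every score norm on the training set, and hence every prediction.

For item~2, if the current dataset is infeasible, find an infeasible subset of at most $D$ examples. The reference classifier errs on one of them. Branch on which one to delete, to depth at most $z$. Some branch deletes only mistakes of the reference classifier and so reaches a feasible dataset, to which item~1 applies. Item~3 is Proposition~\ref{prop:gen}.

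For optimality, recall that realizable multi-class learning needs $\Omega((d_N+\log(1/\delta))/\varepsilon)$ examples, where $d_N$ is the Natarajan dimension \citep[Theorem~29.3]{ssbd}. Consider the points $(j,v)$ with $1\le j\le\lfloor K/2\rfloor$ and $v\in\{0,e_1,\dots,e_{d-1}\}$. Fix $m$ with $p^m>K$. Give the classes $2j-1$ and $2j$ the scores
\[ x_1-j+p^mg_j(v)\quad\text{and}\quad x_1-j+p^m(1-g_j(v)) \]
at the input $(x_1,v)$, where $g_j$ is affine and takes arbitrary values in $\{0,1\}$ on the $d$ choices of $v$. Give any remaining class the score $1$. At $(j,v)$ exactly one score is zero, and $g_j(v)$ decides which of the two classes has it. Thus $d_N\ge\lfloor K/2\rfloor d$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Values of $R$ are zero or powers of $p$, so a positive $R^\star$ is attained. In all cases $r=p^{-s}$ for an integer $s$, and the constraints $(a_i,p^sb_i)$ are feasible. Let $\Lambda=M\Z_p^D$ be their canonical lattice. For rational data, Proposition~\ref{prop:alg} computes $R^\star$ and $M$, and each construction below takes polynomial time.

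\paragraph{Item 1.} Let $\lambda_i$ be the power of $p$ with $|\lambda_i|_p=1/(r\|b_i\|_\Lambda)$. Then $\|\lambda_ia_i\|_\Lambda\le1$. Lemma~\ref{lem:pivot} gives a set $I$ of $\rho$ indices such that each $\lambda_ia_i$ is a $\Z_p$-combination of those indexed by $I$. Complete these $\rho$ independent rows with coordinate forms to an invertible matrix $B$, and put $\Theta=B^{-1}$.

Every row of $B$ has norm at most one on $\Lambda\subseteq\Z_p^D$, so $\Lambda\subseteq\Theta\Z_p^D$. Since $B\Theta$ is the identity, $\|\lambda_ia_i\Theta\|\le1$ for $i\in I$, and hence for all $i$. Therefore
\[ \|a_i\Theta\|\le r\|b_i\|_\Lambda\le r\|b_i\Theta\| . \]
Again because $B\Theta$ is the identity, each column of $\Theta$ is annihilated by all but at most one of the $a_i$ with $i\in I$. This is the required interpolation.

\paragraph{Item 2.} If $R^\star=0$, any single point will do. Otherwise the constraints $(a_i,p^{s+1}b_i)$ are infeasible, and by Proposition~\ref{prop:exemplar} so is a subset of at most $D$ of them. On that subset every model has $R\ge p^{-s}$, so its optimum equals $R^\star$.

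\paragraph{Item 3.} Apply Proposition~\ref{prop:width} to $M$ and $b_1,\dots,b_n$. Then
\[ \|a_iMC\|\le\|a_iM\|\le r\|b_iM\|=r\|b_iMC\|\neq0. \]
If $n\le p$, the width is one, so $\OPT\le r$ for every admissible $r$. Hence $\OPT=R^\star$.

\paragraph{Item 4.} Let $f=f(n)$, and let the committee $\Theta$ of item~3 have numerator block $W$ and denominator block $U$. We may assume $f\ge2$. Then $p^f<pn<n^2$, so exhaustive search finds a monic integer polynomial of degree $f$ that is irreducible modulo $p$. Let $A$ be its companion matrix. For a row $z\in\Q_p^f$ put $[z]=\sum_jz_jA^{j-1}$, a matrix of norm at most $\|z\|$. If $\|z\|=1$, the reduction of $[z]$ is a nonzero element of the field $\F_p[A]$, so $[z]$ is invertible over $\Z_p$. By scaling, $\|[z]^{-1}\|\le1/\|z\|$ for every $z\ne0$.

Let $\hat y(x)$ be the top-left entry of $[\phi(x)W]\,[\psi(x)U]^{-1}$. By the adjugate formula, it is a quotient of homogeneous polynomials of degree $f$ in the features. Its denominator $\det[\psi(x)U]$ is nonzero at every training point. Finally, $\hat y(x_i)-y_i$ is the top-left entry of $[a_i\Theta][b_i\Theta]^{-1}$, whose norm is at most $\|a_i\Theta\|/\|b_i\Theta\|\le r$.

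\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

A \emph{label cover} instance consists of a bipartite graph with sides $V_1,V_2$, an alphabet $\Sigma$, and a possibly partial map $\pi:\Sigma\to\Sigma$ for each edge $(u,v)\in V_1\times V_2$. A labelling satisfies the edge if $\pi$ sends the label of $u$ to that of $v$. Let $N$ be the size of the instance, which bounds the numbers of vertices, edges and labels. We use the following theorem of \citet{ds}, which builds on \citet{mr}: \emph{for every constant $c>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $(\log N)^{-c}$ can.} We take $c=5$ and assume that $N$ is large.

\paragraph{Parameters.} For item~1, let $f$ be least with $q^f\ge N^{3/\varepsilon}$. For item~2, keep the given $f$ and choose a prime $p=q$ between $N^{\lceil3/\varepsilon\rceil}$ and twice that number. In both cases the group $G=(\Z/q\Z)^f$ has size $N^{\mathcal O(1)}$.

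\paragraph{The dataset.} Use one coordinate $e_0$ and one coordinate $e_{v,\sigma}$ for each vertex $v$ and label $\sigma$, so that $d\le N^2+1$. The positive points are the origin, $q$ times each coordinate vector, and
\begin{align}
&e_0-\textstyle\sum_\sigma e_{v,\sigma}&&\text{for each vertex $v$,}\label{eq:rel1}\\
&e_{v,\tau}-\textstyle\sum_{\sigma:\,\pi(\sigma)=\tau}e_{u,\sigma}&&\text{for each edge $(u,v)$ and label $\tau$.}\label{eq:rel2}
\end{align}
Let $h=\lfloor q/2\rfloor$. A \emph{test} at $u\in V_1$ is a random vector $\sum_\sigma c_\sigma e_{u,\sigma}$, where $c_\sigma=h+c'_\sigma-c''_\sigma$ and all $c'_\sigma,c''_\sigma$ are independent and uniform in $\{0,\dots,h-1\}$. Always $1\le c_\sigma\le q-1$. The negative points are
\[ m=\lceil2|G|(N\ln|G|+\ln(3N))\rceil \]
independent tests at each $u\in V_1$. There are $n=\mathcal O(|G|N^2\log N)\le|G|N^3$ points in total. In item~1 this gives $(1-\varepsilon)\log_qn\le f$, and in item~2 it gives $n\le p^{f+\varepsilon}$.

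\paragraph{Satisfiable instances.} Let $z$ be the indicator vector of a satisfying labelling, with $z_0=1$. Then $x^\top z$ is divisible by $q$ at every positive point. At a test it equals one of the $c_\sigma$, which is not divisible by $q$. So the weights $z/q$ with zero bias separate the data.

\paragraph{Instances of small value.} We show that, with probability at least $2/3$, no classifier of width $f$ separates the data. Narrower classifiers are covered by padding with zero columns.

Call a tuple $(g_\sigma)\in G^\Sigma$ \emph{weak} if $\Pr[\sum_\sigma c_\sigma g_\sigma=0]\ge1/(2|G|)$. Except with probability $N|G|^Ne^{-m/(2|G|)}\le1/3$, for every $u\in V_1$ and every weak tuple, some sampled test at $u$ has $\sum_\sigma c_\sigma g_\sigma=0$. Assume this holds, and suppose that the rule $\|x^\top W_0+\beta\|\le1$, of width $f$, separates the data.

The origin is positive, so $\beta$ has entries in $\Z_p$ and can be dropped. The multiples of the coordinate vectors show that $qW_0$ has entries in $\Z_p$. Hence
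\[ \gamma:\Z^d\to G,\qquad\gamma(x)=x^\top(qW_0)\bmod q \]
is a homomorphism that vanishes at all positive points and at no negative point. This is the only property of $\gamma$ that we use. Write $\gamma_0=\gamma(e_0)$ and $\gamma_{v,\sigma}=\gamma(e_{v,\sigma})$. For $u\in V_1$, the tuple $(\gamma_{u,\sigma})_\sigma$ is not weak.

\emph{Step 1: characters of small support.} For a complex $q$th root of unity $\zeta$ we have $\mathbb E[\zeta^{c_\sigma}]=\zeta^h\mu(\zeta)$, where
\[ \mu(\zeta)=\Big|\frac1h\sum_{j=0}^{h-1}\zeta^j\Big|^2\in[0,1]. \]
Since $q\ge4$, we have $h\ge2q/5$ and $\sin(\pi/q)\ge2\sqrt2/q$. So for $\zeta\ne1$,
\[ \mu(\zeta)\le(h\sin(\pi/q))^{-2}\le25/32<4/5. \]
Fourier inversion over the characters $\xi$ of $G$, together with \eqref{eq:rel1}, gives
\begin{equation}\label{eq:fourier}
\Pr\Big[\sum_\sigma c_\sigma\gamma_{u,\sigma}=0\Big]
=\frac1{|G|}\sum_\xi\xi(\gamma_0)^h\prod_\sigma\mu\big(\xi(\gamma_{u,\sigma})\big).
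\end{equation}
Define the \emph{support} of $\xi$ at a vertex $v$ to be $\{\sigma:\xi(\gamma_{v,\sigma})\ne1\}$, and let $\kappa=\lceil\log_{5/4}(2|G|)\rceil$. In the sum in \eqref{eq:fourier}, the trivial character contributes $1$, and each character with $\xi(\gamma_0)=1$ contributes a nonnegative real number. If all the others had support larger than $\kappa$ at $u$, their total would have modulus at most $|G|(4/5)^\kappa\le1/2$, and the tuple would be weak. So each $u\in V_1$ has a character $\xi_u$ with $\xi_u(\gamma_0)\ne1$ whose support at $u$ has size at most $\kappa$.

\emph{Step 2: short lists.} For each vertex $v$, let $L_v$ be the union of all supports at $v$ of size at most $\kappa$. Build this union one character at a time, always adding a new label. Each new character lies outside the subgroup generated by the earlier ones, since those are trivial at the new label. The subgroup thus at least doubles at each step, and $|L_v|\le\kappa\log_2|G|=\mathcal O(\log^2N)$.

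\emph{Step 3: decoding.} Consider an edge $(u,v)$. The support of $\xi_u$ at $v$ is nonempty, by \eqref{eq:rel1} and $\xi_u(\gamma_0)\ne1$. By \eqref{eq:rel2}, it is contained in the image under the edge map of the support at $u$, so it has size at most $\kappa$. Hence some pair in $L_u\times L_v$ satisfies the edge. Choose labels independently and uniformly from the nonempty lists. Each edge is then satisfied with probability $\Omega(\log^{-4}N)$. For large $N$ this contradicts the bound $(\log N)^{-5}$.

\paragraph{Conclusion.} Given an algorithm as in item~1 or~2, run it on the dataset for its polynomial time bound, and accept iff its output has width at most $f$ and separates the data. Satisfiable instances are accepted with probability at least $2/3$, and instances of small value with probability at most $1/3$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$.

\paragraph{Regression.} Add a coordinate $*$, and use the following triples $(\phi,\psi,y)$:
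\[
\begin{array}{ll}
(e_j/q,\ e_j,\ 1/q)&\text{for each coordinate $j$, including $*$,}\\
(x^\top/q,\ e_*,\ 0)&\text{for each positive point $x$,}\\
((q/p)e_*,\ x^\top,\ 0)&\text{for each negative point $x$.}
\end{array}
\]
Their number is still at most $|G|N^3$. For a satisfiable instance, take $w=u$ with $u_*=1$ and $u_j=z_j+q$ otherwise. All denominators are nonzero and the error is at most one.

Conversely, let a committee of width $f$ have $R\le1$. Denote the rows of its two blocks by $W_j$ and $U_j$, and scale so that $\|U_*\|=1$. The first family gives $\|W_j-U_j\|\le|q|_p\|U_j\|$, and so $\|W_j\|=\|U_j\|$. The second, at $x=qe_j$, gives $\|W_j\|\le1$. Hence $W$ and $U$ have entries in $\Z_p$ and agree modulo $q$. By the second family, $\gamma(x)=x^\top U\bmod q$ vanishes at every positive point. By the third, $\|x^\top U\|\ge|q/p|_p>|q|_p$ at every negative point, so $\gamma$ vanishes at none. The argument above now applies unchanged.

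\end{document}
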